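# Regular spectral factors and the Weiss–Weiss Riccati equation for wave systems in strictly convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear-Quadratic (LQ) optimal control for wave equations in a smooth, bounded, convex domain of $\mathbb R^d$, $d\ge2$, with positive boundary curvatures. The equations are coupled, controlled and observed through smooth, strictly absorbing boundary conditions. For equal wave speeds, we prove that the spectral factor is regular with invertible feedthrough, so that the Weiss–Weiss Riccati equation holds. Its input weight is a multiplication operator, obtained from a matrix Riccati equation over the billiard map. For different speeds the Weiss–Weiss equation can fail. In a ball, it holds for all constant, strictly absorbing couplings if and only if $d$ is odd or the speeds satisfy an explicit small-divisor condition.

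## 1. Introduction

Consider a system $\dot z=Az+Bu$, $y=Cz+Du$, with Hilbert state, input and output spaces $X,U,Y$, and the cost
$$J(z_0,u)=\int_0^\infty\|u(t)\|^2+\|y(t)\|^2\,dt .$$
Write its minimum as $\langle Zz_0,z_0\rangle$. If $B$ and $C$ are bounded, $Z$ solves a Riccati equation with input weight $I+D^*D$. For stable regular systems with unbounded $B$ and $C$, Weiss and Weiss [1] and Staffans [2] found the replacement
$$2\operatorname{Re}\langle Az,Zz\rangle+\|Cz\|^2=\big\|(\Omega^*\Omega)^{-1/2}(B_w^*Z+D^*C)z\big\|^2,\qquad z\in D(A).\tag{1}$$
Here $B_w^*z$ is the weak limit of $sB^*(s-A^*)^{-1}z$ as $s\to+\infty$. The operator $\Omega$ comes from the Popov function
$$\Phi(i\omega)=I+G(i\omega)^*G(i\omega)=\chi(i\omega)^*\chi(i\omega),\qquad \chi^{\pm1}\in H^\infty(\mathcal L(U)),$$
where $G$ is the transfer function. The spectral factor $\chi$ is unique up to a constant unitary left factor. It is called *regular* if $\chi(s)$ has a strong limit $\Omega$ as $s\to+\infty$. In general $\Omega^*\Omega\neq I+D^*D$, see [3].

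Equation (1) is derived under the assumption that $\Omega$ exists and is invertible, and regularity of $G$ does not imply this [1]. Known sufficient conditions require the impulse response to be a suitable finite measure, or $B$ to be less than maximally unbounded, or some smoothing [4, 5]. These conditions are not suited to boundary controlled waves in several dimensions. Integral and operator node Riccati equations [5, 6, 7] avoid the assumption, but they do not provide the weight in (1).

Explicit factors are known for some energy preserving systems [8] and for one-dimensional hyperbolic systems with a common speed. For the latter, Hastir, Jacob and Zwart [9, 10] showed that
$$\Omega^*\Omega=I+D_d^*D_d+B_d^*\Pi B_d,\tag{2}$$
where $\Pi$ solves the discrete-time Riccati equation of the boundary matrices. They proposed the case of different speeds as future work.

We treat the counterpart of their class in dimension $d\geq2$, for strictly convex domains and strictly absorbing boundaries. For equal speeds, Theorem 1 proves (1) and shows that (2) survives, with $\Pi$ now solving a Riccati equation along billiard trajectories. We know of no earlier verification of the assumptions behind (1) for a boundary controlled wave equation in several dimensions whose spectral factor is not explicit. For arbitrary speeds, Theorem 2 decides when (1) holds for all constant couplings in a ball. In particular, (1) fails for a system of two waves with speeds $1$ and $2$ in the disk. We do not compute $Z$ in closed form.

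The reduction to discrete time along characteristics is taken from [9, 10]. Microlocal methods were applied to the operator of minimal-norm exact control by Dehman and Lebeau [11]. We also use Lazutkin's adiabatic invariant [12], Bogomolny's transfer operator [13], the high-frequency decomposition of layer potentials [14, 15], and the factorization method of Helson and Lowdenslager [16].

Section 2 introduces the systems and the Riccati equation along rays. Section 3 treats equal speeds and Section 4 different speeds. Section 5 lists open questions.

## 2. System class and linear-quadratic optimal control

Let $\mathcal O\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain whose boundary $\Gamma$ is $C^\infty$ with positive principal curvatures. Let $\nu$ be the outward normal. We consider
$$\partial_t^2w_j=c_j^2\Delta w_j\quad\text{in }\mathcal O,\qquad j=1,\dots,n,\tag{3}$$
with constant speeds $c_j>0$. The incoming and outgoing traces are
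$$w_j^{\rm in}=\frac{\partial_tw_j+c_j\partial_\nu w_j}{\sqrt2},\qquad w_j^{\rm out}=\frac{\partial_tw_j-c_j\partial_\nu w_j}{\sqrt2}.$$
The input and the output are given by
$$w^{\rm in}=A_\Gamma w^{\rm out}+B_\Gamma u,\qquad y=C_\Gamma w^{\rm out}+D_\Gamma u.\tag{4}$$
The four coefficients are smooth complex matrix functions on $\Gamma$. We always assume *strict absorption*, that is, $\max_\Gamma\|A_\Gamma\|<1$. The supports of $B_\Gamma$ and $C_\Gamma$ are arbitrary.

We take $U=L^2(\Gamma;\mathbb C^p)$ and $Y=L^2(\Gamma;\mathbb C^m)$. The state is $z=(\nabla w,\partial_tw)$, in the space $X=(\nabla H^1(\mathcal O)\times L^2(\mathcal O))^n$ with
$$\|z\|^2=\sum_j\int_{\mathcal O}c_j|\nabla w_j|^2+c_j^{-1}|\partial_tw_j|^2 .$$
In estimates, $c$ and $C$ denote positive constants, and $\langle\omega\rangle=(1+\omega^2)^{1/2}$.

### 2.1. System theoretic properties

With input $w^{\rm in}$ and output $w^{\rm out}$, (3) is a well-posed system satisfying
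$$\tfrac{d}{dt}\|z\|^2=\|w^{\rm in}\|^2-\|w^{\rm out}\|^2,$$
see [17]. Its transfer function $\mathcal S(s)$ maps $w^{\rm in}$ to $w^{\rm out}$ for solutions with time dependence $e^{st}$. It is contractive, and it is self-adjoint for $s>0$. For real $\omega\neq0$, $\mathcal S(i\omega)$ is unitary with inverse $\mathcal S(-i\omega)$.

By strict absorption, (4) is an admissible feedback. The resulting system is well-posed and stable, in the sense that
$$\sup_t\|z(t)\|+\|y\|_{L^2}\le C(\|z_0\|+\|u\|_{L^2}).$$
Its transfer function is $G=D_\Gamma+C_\Gamma\mathcal S(I-A_\Gamma\mathcal S)^{-1}B_\Gamma$. On the imaginary axis,
$$G=D_\Gamma+C_\Gamma(\mathcal S^*-A_\Gamma)^{-1}B_\Gamma,\qquad G^*=D_\Gamma^*+B_\Gamma^*(\mathcal S-A_\Gamma^*)^{-1}C_\Gamma^* .\tag{5}$$
As Fourier multipliers in time, the first inverse in (5) is causal and the second is anticausal.

Let $H=(-\Delta_\Gamma)^{1/2}$, $G_\infty=D_\Gamma-C_\Gamma(I+A_\Gamma)^{-1}B_\Gamma$ and $\Phi_\infty=I+G_\infty^*G_\infty$.

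**Lemma 1.**

(a) *As $s\to+\infty$, $\mathcal S(s)\to0$ strongly. Hence $G(s)\to D:=D_\Gamma$ and $G(s)^*\to D^*$ strongly.*

(b) *For $R\ge1$, $\|(\Phi(i\omega)-\Phi_\infty)1_{H\ge R}\|\le C\langle\omega\rangle/R$.*

*Proof.* For the estimates on $\mathcal S$ it suffices to consider one wave of speed one.

(a) Let $\varrho$ be the distance to $\Gamma$. Extend $v\in C^\infty(\Gamma)$ smoothly with support near $\Gamma$, and put $w=e^{-s\varrho}v$. Then
$$\|(s^2-\Delta)w\|=O(s^{1/2}),\qquad w^{\rm in}=\sqrt2\,sv+O(1),\qquad w^{\rm out}=O(1).$$
The correction $\tilde w$ that removes the interior error, with $\tilde w^{\rm in}=0$, satisfies
$$s^2\|\tilde w\|_{\mathcal O}^2+s\|\tilde w\|_\Gamma^2\le Cs^{1/2}\|\tilde w\|_{\mathcal O}.$$
So $\tilde w^{\rm out}=\sqrt2\,s\tilde w|_\Gamma=O(1)$, and $\mathcal S(s)v=O(1/s)$.

(b) Put the origin inside $\mathcal O$, so that $x\cdot\nu>0$. For $\Delta w+\omega^2w=0$, Rellich's identity with the multiplier $2x\cdot\nabla\bar w+(d-1)\bar w$ gives
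$$\|\nabla_\Gamma w\|_\Gamma\le C(\|\partial_\nu w\|_\Gamma+\langle\omega\rangle\|w\|_\Gamma).$$
We have $(\mathcal S+I)w^{\rm in}=\sqrt2\,i\omega w$ and $\|\partial_\nu w\|_\Gamma^2+\|\omega w\|_\Gamma^2=2\|w^{\rm in}\|^2$. Thus $\mathcal S(\pm i\omega)+I$ has norm $O(\langle\omega\rangle)$ from $L^2(\Gamma)$ to $H^1(\Gamma)$. By duality the same holds from $H^{-1}(\Gamma)$ to $L^2(\Gamma)$. The latter bound passes to
$$G-G_\infty=C_\Gamma(\mathcal S^*-A_\Gamma)^{-1}(\mathcal S^*+I)(I+A_\Gamma)^{-1}B_\Gamma,$$
and to $G^*-G_\infty^*$ by the analogous formula. Finally, $\Phi-\Phi_\infty=G^*(G-G_\infty)+(G^*-G_\infty^*)G_\infty$. ∎

### 2.2. LQ-optimal control along a ray

Identify $T^*\Gamma$ with $T\Gamma$. On $\mathcal B=\{\rho=(x,\xi):|\xi|<1\}$, put
$$a=\sqrt{1-|\xi|^2},\qquad r=\frac{1-a}{1+a},\qquad\kappa=\sqrt{1-r^2}.$$
The chord leaving $x$ in the direction $\xi-a\nu(x)$ has length $\ell(\rho)$. Its endpoint, together with the tangential part of its direction there, defines the *billiard map* $\beta:\mathcal B\to\mathcal B$. For a function $g$ on $\mathcal B$ we write $g_k=g\circ\beta^k$, and $x_k$ is the base point of $\beta^k\rho$.

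**Lemma 2.** *The functions $a$, $a\circ\beta$ and $\ell$ are comparable, and*
$$a_k\ge c\,(a^{-2}+|k|)^{-1/2}.\tag{6}$$
*If $a_0,\dots,a_{k-1}\ge\delta$ at $\rho$, the derivatives of $\beta^k$ of order at most $j$ are bounded there by $(2/\delta)^{C_jk}$.*

*Proof.* Comparability follows by using inner and outer tangent balls of fixed radii. The derivative bounds then follow from the implicit function theorem and the chain rule.

Let $h(\rho)$ be the second fundamental form evaluated at $(\xi,\xi)$. For small $a$, the distance to $\Gamma$ along the chord is
$$f(t)=at-\tfrac12ht^2-\tfrac16h't^3+O(t^4),$$
with $h'$ bounded. We have $f(\ell)=0$ and $a_1=-f'(\ell)$. Also $h_1=-f''(\ell)$, because the Hessian of the distance annihilates $\nu$. Therefore
$$\frac{a_1}{a}=1+\frac{h'\ell}{3h}+O(a^2),\qquad \frac{h_1}{h}=1+\frac{h'\ell}{h}+O(a^2).$$
So $h^{2/3}a^{-2}$ changes by $O(1)$ at each reflection. By comparability, this is also true when $a$ is not small. Since $a^{-2}\le C(1+h^{2/3}a^{-2})$, (6) follows. ∎

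For a sequence $\zeta$, where $\zeta_k$ is thought of as the amplitude arriving at $x_k$, define
$$\zeta_k^{\rm in}=\frac{\zeta_{k+1}+r_k\zeta_k}{\kappa_k},\qquad \zeta_k^{\rm out}=\frac{r_k\zeta_{k+1}+\zeta_k}{\kappa_k}.\tag{7}$$
The *ray system* is
$$\zeta_k^{\rm in}=A_\Gamma(x_k)\zeta_k^{\rm out}+B_\Gamma(x_k)u_k,\qquad y_k=C_\Gamma(x_k)\zeta_k^{\rm out}+D_\Gamma(x_k)u_k.\tag{8}$$
Equivalently, $\zeta_{k+1}=\mathsf A_k\zeta_k+\mathsf B_ku_k$ and $y_k=\mathsf C_k\zeta_k+\mathsf D_ku_k$, where
$$\begin{aligned}\mathsf A&=(I-rA_\Gamma)^{-1}(A_\Gamma-r),&\mathsf B&=\kappa(I-rA_\Gamma)^{-1}B_\Gamma,\\ \mathsf C&=\kappa C_\Gamma(I-rA_\Gamma)^{-1},&\mathsf D&=D_\Gamma+rC_\Gamma(I-rA_\Gamma)^{-1}B_\Gamma.\end{aligned}$$
Its Riccati equation, for a matrix function $\Pi$ on $\mathcal B$, is
$$\Pi=\mathsf A^*(\Pi\circ\beta)\mathsf A+\mathsf C^*\mathsf C-V^*P^{-1}V,\tag{9}$$
with
$$P=I+\mathsf D^*\mathsf D+\mathsf B^*(\Pi\circ\beta)\mathsf B,\qquad V=\mathsf D^*\mathsf C+\mathsf B^*(\Pi\circ\beta)\mathsf A.$$
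Let $\Pi^{(N)}$ be the $N$-th iterate of (9) starting from zero, and let $P^{(N)}$ be $P$ with $\Pi^{(N)}$ in place of $\Pi$. Given $\zeta_1$, the minimum of $\sum_{k=1}^N(|u_k|^2+|y_k|^2)$ is $\zeta_1^*\Pi^{(N)}(\beta\rho)\zeta_1$.

**Lemma 3.** *Equation (9) has a unique bounded nonnegative solution $\Pi$, and it is continuous. Uniformly on compact subsets of $\mathcal B$, we have $\|\Pi-\Pi^{(N)}\|\le Ce^{-c\sqrt N}$, and the minimizing trajectory satisfies $|\zeta_{N+1}|\le Ce^{-c\sqrt N}|\zeta_1|$.*

*Proof.* By (7), (8) and strict absorption,
$$|\zeta_{k+1}|^2-|\zeta_k|^2=|\zeta_k^{\rm in}|^2-|\zeta_k^{\rm out}|^2\le-c|\zeta_k^{\rm out}|^2+C|u_k|^2.$$
Taking $u=0$ shows that $\Pi^{(N)}\le C$. So $\Pi^{(N)}$ increases to a bounded solution.

Since $\kappa_k\zeta_k=\zeta_k^{\rm out}-r_k\zeta_k^{\rm in}$ and $\kappa^2\ge a$, we also have
$$|\zeta_{k+1}|^2\le(1-ca_k)|\zeta_k|^2+C_1|u_k|^2.$$
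Along the minimizer, put $W_k=|\zeta_k|^2+C_1\sum_{j=k}^N(|u_j|^2+|y_j|^2)$. Then $W_k\le C|\zeta_k|^2$, so $W_{k+1}\le(1-c'a_k)W_k$. By (6), $\sum_{k\le N}a_k\ge c\sqrt N$, which bounds $\zeta_{N+1}$.

Any bounded nonnegative solution $\tilde\Pi$ is the value of the $N$-step problem with terminal weight $\tilde\Pi$. Hence $\Pi^{(N)}\le\tilde\Pi\le\Pi^{(N)}+Ce^{-c\sqrt N}$, and the remaining claims follow. ∎

## 3. Riccati equations and spectral factorization

**Theorem 1.** *Under the assumptions of Section 2, let $c_1=\dots=c_n$, and let $\Pi$ be as in Lemma 3. Then $\chi$ is regular, $\Omega$ is boundedly invertible, and $\Omega^*\Omega$ is multiplication by*
$$P_\perp(x):=P(x,0)=I+D_\Gamma(x)^*D_\Gamma(x)+B_\Gamma(x)^*\,\Pi(\beta(x,0))\,B_\Gamma(x).\tag{10}$$
*Moreover, $ZD(A)\subset D(B_w^*)$ and (1) holds. The optimal input satisfies $u(t)=F_\Lambda z(t)$ for almost every $t$, where*
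$$F=-P_\perp^{-1}(B_w^*Z+D^*C),\qquad F_\Lambda z=\lim_{s\to+\infty}Fs(s-A)^{-1}z.$$

Thus the weight at $x$ is determined by the single billiard trajectory that leaves $x$ along the normal.

**Remark 1.** For constant boundary matrices, (10) reduces to (2), whatever the domain. Indeed, for every constant Hermitian $\Pi$,
$$\zeta_{k+1}^*\Pi\zeta_{k+1}-\zeta_k^*\Pi\zeta_k=(\zeta_k^{\rm in})^*\Pi\zeta_k^{\rm in}-(\zeta_k^{\rm out})^*\Pi\zeta_k^{\rm out}.$$
Completing the square shows that the nonnegative solution of the discrete-time Riccati equation for $(A_\Gamma,B_\Gamma,C_\Gamma,D_\Gamma)$ solves (9).

### 3.1. Operator node Riccati equation

In this subsection the speeds are arbitrary. We use the following facts on stable well-posed systems with coercive Popov function [1, 2, 6]. A spectral factor $\chi$ exists. It is the transfer function of a well-posed system node $\left[\begin{smallmatrix}A\&B\\K\&L\end{smallmatrix}\right]$, whose output vanishes exactly for the optimal input. On $D(A\&B)$,
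$$2\operatorname{Re}\big\langle A\&B\left[\begin{smallmatrix}z\\u\end{smallmatrix}\right],Zz\big\rangle+\big\|C\&D\left[\begin{smallmatrix}z\\u\end{smallmatrix}\right]\big\|^2+\|u\|^2=\big\|K\&L\left[\begin{smallmatrix}z\\u\end{smallmatrix}\right]\big\|^2.\tag{11}$$
Put $Kz=K\&L\left[\begin{smallmatrix}z\\0\end{smallmatrix}\right]$ for $z\in D(A)$. The next proposition is essentially contained in [1, 2].

**Proposition 1.**

(a) *If $\chi(s)\to\Omega$ and $\chi(s)^*\to\Omega^*$ strongly, with $\Omega$ invertible, then $ZD(A)\subset D(B_w^*)$ and (1) holds. The optimal input is $F_\Lambda z$, with $F=-(\Omega^*\Omega)^{-1}(B_w^*Z+D^*C)$.*

(b) *If $ZD(A)\subset D(B_w^*)$, then $\chi(s)$ converges weakly as $s\to+\infty$.*

*Proof.* Polarize (11) between $(z,0)$ and $((s-A)^{-1}Bv,v)$. This gives
$$sB^*(s-A^*)^{-1}Zz=\chi(s)^*Kz-G(s)^*Cz-B^*(s-A^*)^{-1}ZAz.$$
The last term tends to zero because $B$ is admissible.

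In case (a), it follows that $(B_w^*Z+D^*C)z=\Omega^*Kz$. So (11) with $u=0$ is (1). The output of the regular system with transfer function $\chi$ is $K_\Lambda z+\Omega u$ almost everywhere [18, Section 5.6], which gives the feedback.

In case (b), $\chi(s)^*e$ converges weakly for $e\in\operatorname{ran}K$. It is constant for $e\perp\operatorname{ran}K$, since $\chi(s)-\chi(1)$ maps into $\operatorname{ran}K$. ∎

### 3.2. Factorization at high frequency

For the rest of Section 3 we rescale time so that $c_j=1$. Let $\mathbb X$ be the causal Fourier multiplier $\chi(i\omega)$ on $L^2(\mathbb R;U)$. Then $\mathbb X^{-*}$ is anticausal.

Let $s$ be a large parameter, and let
$$1\le N\le\sqrt{\log s},\qquad \tau=s^{-1/2},\qquad \tfrac14e^{-N}\le|\omega|/s\le4e^N,\qquad\varepsilon_0=\tfrac1{d+3}.$$
A family of smooth functions is *tame* if each of its $C^j$ norms is at most $s^{o(1)}$. A quantity is *negligible* if its norm is at most $s^{-\varepsilon_0+o(1)}$. Both bounds are uniform in the other parameters, and $\equiv$ means equality up to a negligible term. Note that $e^{CN\log(N+1)}=s^{o(1)}$.

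A *symbol* is the sum of a smooth function of $x$ and a smooth function supported in a fixed compact subset of $T^*\Gamma$. We write $\operatorname{Op}(b)$ for its semiclassical left quantization in a fixed atlas, with the signed parameter $-1/\omega$. If $b$ is radial, that is, a function of $|\xi|$ only, then $b^\sharp$ is obtained by substituting $H/|\omega|$ for $|\xi|$.

The remainders in the semiclassical calculus [19, Chapters 4, 5 and 14] are controlled by finitely many derivatives. Hence, for tame symbols,
$$\operatorname{Op}(g)\operatorname{Op}(b)\equiv\operatorname{Op}(gb),\qquad b^\sharp\equiv\operatorname{Op}(b),\qquad\|\operatorname{Op}(b)\|\le C\sup|b|+\text{negligible}.$$

Fix a radial $q\in C_c^\infty(\mathcal B)$. By (6), $a\ge\delta:=cN^{-1/2}$ on $\beta^k(\operatorname{supp}q)$ for $|k|\le N+1$. Choose two tame radial symbols:

- $\vartheta$, with $0\le\vartheta\le1$, equal to one on $\{a\ge\delta\}$ and supported in $\{a\ge\delta/2\}$;
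- $\tilde a$, with $c\delta\le\tilde a\le1$, equal to $a$ on $\operatorname{supp}\vartheta$ and on its images under $\beta^{\pm1}$.

Put $\mathcal N=\tilde a^\sharp$, $\mathcal R=(I-\mathcal N)(I+\mathcal N)^{-1}$ and $\mathcal K=(I-\mathcal R^2)^{1/2}$. For a solution of $\Delta w+\omega^2w=0$, define
$$\alpha=\frac{\mathcal N^{1/2}i\omega w+\mathcal N^{-1/2}\partial_\nu w}{\sqrt2},\qquad\alpha'=\frac{\mathcal N^{1/2}i\omega w-\mathcal N^{-1/2}\partial_\nu w}{\sqrt2}.$$
Then
$$w^{\rm in}=\mathcal K^{-1}(\alpha+\mathcal R\alpha'),\qquad w^{\rm out}=\mathcal K^{-1}(\mathcal R\alpha+\alpha').\tag{12}$$
Hence $\alpha'=T\alpha$, where $T=\mathcal K^{-1}(\mathcal S-\mathcal R)(I-\mathcal R\mathcal S)^{-1}\mathcal K$. This operator is invertible and $\|\alpha'\|=\|\alpha\|$, so it is unitary. Replacing $\omega$ by $-\omega$ replaces $T$ by $T^{-1}$.

For $x\ne x'$ in $\Gamma$, let $\theta_x$ and $\theta_{x'}$ be the tangential parts of $\theta=(x-x')/|x-x'|$ at the two points. Thus $\beta(x',\theta_{x'})=(x,\theta_x)$. Let $\mathcal I(f)$ be the operator on $L^2(\Gamma)$ with kernel
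$$|\omega|^{(d-1)/2}e^{-i\omega|x-x'|}f(x,x').$$

**Lemma 4.** *Let $b$ and $g$ be tame symbols with $\operatorname{supp}b\subset\operatorname{supp}\vartheta$.*

(a) *We have $T\operatorname{Op}(b)\equiv\mathcal I(\gamma\,b(x',\theta_{x'}))$. Here $\gamma(x,x')$ is a scalar function that is tame on $|x-x'|\ge c\delta$ and depends on $\omega$ only through its sign.*

(b) *We have $\operatorname{Op}(g)T^{\pm1}\operatorname{Op}(b)\equiv T^{\pm1}\operatorname{Op}(g_{\pm1}b)$.*

(c) *There are smooth matrix functions $\Phi_\pm$ on $\{|\xi|>1\}$ such that $\Phi(i\omega)\operatorname{Op}(b')\equiv\operatorname{Op}(\Phi_{\operatorname{sgn}\omega}b')$ for every fixed $b'\in C_c^\infty(\{|\xi|>1\})$.*

*Proof.* By complex conjugation we may assume $\lambda=-\omega>0$.

Let $f$ be tame and supported in $|x-x'|\ge c\delta$. In orthonormal frames, the determinant of the mixed Hessian of $|x-x'|$ has modulus
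$$a(x,\theta_x)\,a(x',\theta_{x'})\,|x-x'|^{1-d}\ge c\delta^2.$$
Apply Hörmander's $L^2$ estimate for nondegenerate oscillatory integral operators [20, Chapter IX] on a partition of unity of scale $\delta^C$. It gives $\|\mathcal I(f)\|\le s^{o(1)}$. Stationary phase then gives
$$\operatorname{Op}(g)\,\mathcal I(f)\operatorname{Op}(b)\equiv\mathcal I\big(g(x,\theta_x)\,f\,b(x',\theta_{x'})\big),\tag{13}$$
since the subsequent terms are negative powers of $\lambda$ times operators of the same kind. The same formula holds with $b'$ in place of $b$, and its right-hand side is then zero.

The outgoing fundamental solution of $-\Delta-\lambda^2$ is $\lambda^{d-2}E(\lambda|x|)$, where
$$E(t)=e^{it}t^{-(d-1)/2}(\text{const}+O(1/t))\qquad(t\to\infty),$$
and this expansion can be differentiated. Let $w$ be the single layer potential with density $\phi=\operatorname{Op}(b)v$. Its interior normal derivative is $\phi/2$ plus the integral of $\phi$ against the differentiated kernel. We claim that, as operators acting on $v$,
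$$i\omega w|_\Gamma\equiv\operatorname{Op}\Big(\frac b{2a}\Big)+\mathcal I(f),\qquad\partial_\nu w\equiv\operatorname{Op}\Big(\frac b2\Big)-\mathcal I\big(a(x,\theta_x)f\big),\tag{14}$$
where $f=\text{const}\cdot|x-x'|^{-(d-1)/2}\,b(x',\theta_{x'})$.

Choose $\ell_0=c\delta$ so that chords of length at most $2\ell_0$ have $a\le\delta/4$. Split both kernels smoothly into three ranges.

*Short range: $|x-x'|\le2\lambda^{\varepsilon_0-1}$.* In a chart, freeze at $x$ the metric, the surface density and the base variable of $b$. Discard the differentiated kernel, which contains the factor $\theta\cdot\nu(x)=O(|x-x'|)$. By Schur's test, the total error is at most
$$s^{o(1)}\lambda^{-1}\int_0^{C\lambda^{\varepsilon_0}}\big(t|E|+(t+t^2)|E'|\big)t^{d-2}\,dt\le s^{o(1)}\lambda^{-1/2}.$$
Without its cutoff, the frozen kernel of $i\omega w|_\Gamma$ has Fourier transform $1/(2a)$, by the plane wave expansion of the fundamental solution. Here $a=i\sqrt{|\xi|^2-1}$ for $|\xi|>1$. The cutoff convolves this function with a Schwartz approximate identity of width $\lambda^{-\varepsilon_0}$. The change is negligible on $\operatorname{supp}b$, which is at distance at least $c\delta^2$ from $|\xi|=1$. This yields the first terms in (14).

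*Intermediate range: $\lambda^{\varepsilon_0-1}\le|x-x'|\le2\ell_0$.* After composition with $\operatorname{Op}(b)$, the phase has $x'$-gradient $\xi-\theta_{x'}$, of length at least $c\delta^2$. Each integration by parts gains $s^{o(1)}(\lambda|x-x'|)^{-1}\le s^{o(1)}\lambda^{-\varepsilon_0}$. So this part is negligible.

*Long range: $|x-x'|\ge\ell_0$.* The expansion of $E$, formula (13) and $\theta\cdot\nu(x)=a(x,\theta_x)$ give the second terms in (14).

By (13) and (14),
$$\alpha\equiv\operatorname{Op}\big((2a)^{-1/2}b\big),\qquad\alpha'\equiv\mathcal I\big((2a(x,\theta_x))^{1/2}f\big).$$
Since $T$ is unitary, this proves (a). Part (b) for $T$ follows from (a) and (13), because $\gamma$ is scalar. For $T^{-1}$, replace $\omega$ by $-\omega$ and use that $\xi\mapsto-\xi$ conjugates $\beta$ to $\beta^{-1}$.

For $b'$, the same proof gives (14) with $f=0$. Thus $\mathcal S\operatorname{Op}(b')\equiv\operatorname{Op}(rb')$, where $r=(1-a)/(1+a)$ now has modulus one. Then (5) gives (c). ∎

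Let $\varphi$ be tame, bounded in $L^2(\mathbb R)$, and supported in $\frac12e^{-N}\le|\sigma|\le2e^N$. Let $v\in U$ with $\|v\|\le1$. For an operator function $Q(\omega)$, we write $[Q]$ for the function of time whose Fourier transform is
$$s^{-1/2}\varphi(\omega/s)\,Q(\omega)v.$$

**Proposition 2.** *Uniformly in $v$,*
$$\big\|\mathbb X[q^\sharp]-\mathbb X^{-*}[\operatorname{Op}(P^{(N)}q)]\big\|_{L^2(-\tau,\tau;U)}\le Ce^{-c\sqrt N}+\text{negligible}.$$

*Proof.* We follow the pulse $[q^\sharp]$ through $N$ reflections and apply the optimal input of the ray system at each of them.

*Step 1: transport.* For tame $g$ and $b$ and for $-1\le k\le N+1$, we claim that
$$\operatorname{Op}(g)T^k\operatorname{Op}(bq)\equiv T^k\operatorname{Op}(g_kbq).\tag{15}$$
We may assume $|g|\le1$, and the cases $|k|\le1$ are known. To pass from $k-1$ to $k$, use the induction hypothesis to insert $\operatorname{Op}(\vartheta)$ in front of $T^{k-1}$. Then apply Lemma 4(b), and apply the induction hypothesis to $(g\circ\beta)\vartheta$. All symbols that occur are uniformly tame by Lemma 2. The errors grow by at most $C^N=s^{o(1)}$, which proves (15).

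For a sequence of tame matrix functions $f_k$ on $\operatorname{supp}q$, put
$$\mathcal Jf=\sum_{k=-1}^{N+1}T^k\operatorname{Op}(f_kq).$$
Suppose that $\zeta_k$ vanishes unless $0\le k\le N+1$. Take $\alpha=\sum_kT^k\operatorname{Op}(\zeta_{k+1}q)$ in (12), so that $\alpha'=\mathcal J\zeta$. By (7) and (15),
$$\mathcal S\,\mathcal J\zeta^{\rm in}\equiv\mathcal J\zeta^{\rm out}.\tag{16}$$

*Step 2: location in time.* Let $h_k=[T^k\operatorname{Op}(bq)]$. One $\omega$-derivative shows that $\|t\,h_0\|\le s^{-1+o(1)}$. So $h_0$ is negligible on $|t|>\tau$.

Choose a tame cutoff $0\le\tilde\varphi\le1$ that equals one on $\operatorname{supp}\varphi$ and is supported in the admitted frequency range. For $k\geq1$, (15) shows that $h_k$ is, up to a negligible term, the image of $h_{k-1}$ under the contractive multiplier $\tilde\varphi(\omega/s)T\vartheta^\sharp$. By Lemma 4(a), this multiplier differs negligibly from $\tilde\varphi(\omega/s)\mathcal I(f)$, with $f$ supported in $|x-x'|\ge c\delta\gg\tau$. Integration by parts in $\omega$ shows that the convolution kernel of the latter is $O(s^{-\infty}\langle t\rangle^{-2})$ for $t\le2\tau$. Therefore
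$$\|h_k\|_{L^2(-\infty,\tau)}\le\|h_{k-1}\|_{L^2(-\infty,-\tau)}+\text{negligible}.$$
So $h_k$ is negligible on $t<\tau$ for $1\le k\le N+1$. In the same way, $h_{-1}$ is negligible on $t>-\tau$.

*Step 3: the optimality system.* Start the ray system with the matrix-valued data $\zeta_0=0$ and $u_0=I$. Let $u_1,\dots,u_N$ minimize the $N$-step cost, column by column. They solve a linear system with tame entries whose matrix is at least $I$, so they are tame. Define the adjoint sequence by
$$\pi_{N+1}=0,\qquad\pi_k=\mathsf A_k^*\pi_{k+1}+\mathsf C_k^*y_k\quad(0\le k\le N).$$
Extend all sequences by zero. From (7), for $0\le k\le N$,
$$\begin{aligned}\pi_k^{\rm out}&=A_\Gamma(x_k)^*\pi_k^{\rm in}+C_\Gamma(x_k)^*y_k,\\ u_k+B_\Gamma(x_k)^*\pi_k^{\rm in}+D_\Gamma(x_k)^*y_k&=u_k+\mathsf B_k^*\pi_{k+1}+\mathsf D_k^*y_k.\end{aligned}\tag{17}$$
The last expression vanishes for $k\ge1$, by optimality. For $k=0$ it equals $P^{(N)}$, because $\pi_1=(\Pi^{(N)}\circ\beta)\mathsf B$ and $y_0=\mathsf D$.

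The extended sequences violate (8) only at $k=N+1$. By Lemma 3, the defect is $O(\delta^{-1/2}e^{-c\sqrt N})$. Decrease $c$, and let $\approx$ denote equality up to $O(e^{-c\sqrt N})$ and negligible terms. Then (15) and (16) give $(\mathcal S^*-A_\Gamma)\mathcal J\zeta^{\rm out}\approx B_\Gamma\mathcal Ju$. By (5),
$$G\,\mathcal Ju\approx\mathcal Jy.$$
The first equation of (17) is violated only at $k=-1$. So (16), applied to $\pi$, gives
$$(\mathcal S-A_\Gamma^*)\mathcal J\pi^{\rm in}\equiv C_\Gamma^*\mathcal Jy+T^{-1}\operatorname{Op}(bq)$$
for some tame $b$. Using (5) and the second equation of (17), we obtain
$$\Phi\,\mathcal Ju\approx\operatorname{Op}(P^{(N)}q)+T^{-1}\operatorname{Op}(\tilde bq)-B_\Gamma^*(\mathcal S-A_\Gamma^*)^{-1}T^{-1}\operatorname{Op}(bq),$$
with $\tilde b$ tame.

Since $(\mathcal S-A_\Gamma^*)^{-1}$ is anticausal, Step 2 turns this into
$$\mathbb X^*\mathbb X\big([q^\sharp]+f_+\big)\approx[\operatorname{Op}(P^{(N)}q)]+f_-,$$
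where $f_\pm$ is supported in $\pm t\ge\tau$. Apply $\mathbb X^{-*}$. Both $\mathbb Xf_+$ and $\mathbb X^{-*}f_-$ vanish on $(-\tau,\tau)$, and the claim follows. ∎

### 3.3. Regularity of the spectral factor

Let $e_s^\pm(t)=\sqrt{2s}\,e^{-s|t|}1_{\pm t>0}$. Taking Laplace transforms gives
$$\int e_s^-\,\mathbb X(e_s^-v)\,dt=\chi(s)v,\qquad\int e_s^+\,\mathbb X(e_s^-v)\,dt=-2s\chi'(s)v,\tag{18}$$
and
$$\int e_s^-\,\mathbb X^{-*}(e_s^-v)\,dt=\chi(s)^{-*}v,\qquad\int e_s^+\,\mathbb X^{-*}(e_s^-v)\,dt=0.\tag{19}$$

**Proposition 3.** *The strong limit $\Omega$ exists, $\Omega^*\Omega=P_\perp$, and $\chi(s)^{-*}P_\perp\to\Omega$ strongly. For $R\ge1$,*
$$\|(\chi(s)-\Omega)1_{H\le R}\|\le\epsilon(s/R),\quad\text{where }\epsilon(\mu)\to0\text{ as }\mu\to\infty,\tag{20}$$
*and*
$$\|(\chi(s)-\chi(1))1_{H\ge R}\|\le C(s/R)^{1/2}\quad\text{for }1\le s\le R.\tag{21}$$

*Proof.* Let $v=1_{H\le R}v$ be a unit vector, let $\mu=s/R$ be large, and take $N=\lfloor\sqrt{\log\mu}\rfloor$. Let $q=1$ near $\xi=0$. Let $\varphi$ be $\sqrt2/(1-i\sigma)$, cut off smoothly outside $e^{-N}\le|\sigma|\le e^N$. On the relevant frequencies $q^\sharp v=v$, and so $[q^\sharp]=e_s^-v+O(e^{-N/2})$.

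The symbol $(P^{(N)}(x,\xi)-P^{(N)}(x,0))q$ vanishes at $\xi=0$, and its derivatives are at most $\mu^{o(1)}$. Its quantization applied to $v$ therefore has norm at most $\mu^{o(1)}R/|\omega|=\mu^{-1+o(1)}$. Proposition 2 and Lemma 3 now give
$$\|\mathbb X(e_s^-v)-\mathbb X^{-*}(e_s^-P_\perp v)\|_{L^2(-\tau,\tau;U)}\le Ce^{-c(\log\mu)^{1/4}}.$$
The functions $e_s^\pm$ have norm $e^{-\sqrt s}$ outside $(-\tau,\tau)$. Testing against them and using (18) and (19), we find
$$\|s\chi'(s)v\|+\|\chi(s)v-\chi(s)^{-*}P_\perp v\|\le Ce^{-c(\log\mu)^{1/4}}.$$
The right-hand side is integrable at infinity with respect to $d\mu/\mu$. This proves the existence of $\Omega$, estimate (20), and the convergence of $\chi(s)^{-*}P_\perp$. Moreover,
$$\|\Omega v\|^2=\lim_{s\to\infty}\langle\chi(s)^{-*}P_\perp v,\chi(s)v\rangle=\langle P_\perp v,v\rangle.$$

Now let $v=1_{H\ge R}v$ be a unit vector and let $1\le s\le R$. By Lemma 1(b),
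$$\|\mathbb X^*\mathbb X(e_s^-v)-e_s^-\Phi_\infty v\|^2\le C\int\frac s{s^2+\omega^2}\min\Big(1,\frac{\langle\omega\rangle^2}{R^2}\Big)d\omega\le\frac{Cs}R.$$
Apply $\mathbb X^{-*}$ and test against $e_s^+$. This gives $\|s\chi'(s)v\|\le C(s/R)^{1/2}$, and (21) follows by integration. ∎

### 3.4. Invertibility of the feedthrough

Since $U$ is infinite-dimensional, $\Omega^*\Omega\ge I$ does not imply that $\Omega$ is onto. Estimates (20) and (21) cover tangential frequencies much smaller and much larger than $s$. The next lemma connects these two ranges.

**Lemma 5.** *Let $\psi$ be a smooth real function on $[0,\infty)$, equal to zero near $0$ and to one near $\infty$. Put $\Psi_s=\psi(H/s)$. For each fixed $\lambda>0$, the commutator of $\Psi_s$ with $\chi(\lambda s)^{-1}\chi(s)$ tends to zero in norm as $s\to\infty$.*

*Proof.* Let $\mathbb X_s$ be the compression of $\mathbb X$ to $L^2(0,\tau;U)$. By causality, its inverse is the compression of $\mathbb X^{-1}$. So the spectra of $\mathbb E_s=\mathbb X_s^*\mathbb X_s$ lie in a fixed compact subset of $(0,\infty)$.

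Call a family $h_s\in L^2(0,\tau;U)$ *elementary* if $h_s(t)=\sqrt s\,g(st)v_s$, with $g\in L^2(0,\infty)$ fixed and $v_s$ bounded in $U$. Call it *tight* if finite sums of elementary families approximate it arbitrarily well in the seminorm $\limsup_s\|\cdot\|$. We claim that, for tight $h_s$,
$$\mathbb E_sh_s\ \text{is tight},\qquad(\mathbb E_s\Psi_s-\Psi_s\mathbb E_s)h_s\to0.\tag{22}$$

It suffices to treat an elementary family with $\|v_s\|\le1$. Approximate $\hat g$ in $L^2$ by $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$, and form the brackets $[\,\cdot\,]$ with $v=v_s$. For small $\eta$, take a nonnegative radial partition of unity $1=q_1+q_2+q_3+q_4$ such that

- $q_1$ has compact support in $|\xi|<1$;
- $q_2$ is supported in $\big||\xi|-1\big|\le\eta$;
- $q_3$ has compact support in $|\xi|>1$;
- $q_4$ is supported in $|\xi|\ge1/\eta$.

For each eigenvalue $h$ of $H$, the frequencies with $\big|h/|\omega|-1\big|\le\eta$ have measure $O(\eta)$ with respect to $d\omega/|\omega|$. Hence $\|[q_2^\sharp]\|\le C_\varphi\eta^{1/2}$, uniformly in $v_s$. This estimate disposes of the glancing rays.

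Treat $q_1$, $q_3$ and $q_4$ by Proposition 2, Lemma 4(c) and Lemma 1(b), respectively, and put
$$Q(\omega)=\operatorname{Op}(P^{(N)}q_1)+\operatorname{Op}(\Phi_{\operatorname{sgn}\omega}q_3)+\Phi_\infty q_4^\sharp.$$
Choosing first $\varphi$, then $\eta$, and then a fixed $N$, we can make
$$\limsup_s\|\mathbb Xh_s-\mathbb X^{-*}[Q]\|_{L^2(0,\tau;U)}$$
arbitrarily small, uniformly in the family $v_s$.

The map $\sigma\mapsto\varphi(\sigma)Q(s\sigma)$ has compact support and is Lipschitz in operator norm, uniformly in $s$. Approximating it by step functions shows that $[Q]$ is tight on $(0,\tau)$ and tends to zero on $(\tau,\infty)$. Hence $\mathbb E_sh_s$ is arbitrarily close to $[Q]|_{(0,\tau)}$. The same holds with $\Psi_sv_s$ in place of $v_s$. Finally, $Q(\omega)\Psi_s-\Psi_sQ(\omega)\to0$ uniformly for $\omega/s\in\operatorname{supp}\varphi$, because $\Psi_s$ has a scalar symbol. This proves (22).

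Property (22) passes to polynomials in $\mathbb E_s$. By uniform approximation it passes to $\mathbb E_s^{-1}$. On the other hand, $\mathbb X^{-*}(e_s^+v)=e_s^+\chi(s)^{-*}v$ for $t>0$. Therefore, uniformly in unit vectors $v$ and $v'$,
$$\langle\mathbb E_s^{-1}e_s^+v,\,e_{\lambda s}^+v'\rangle=\frac{2\sqrt\lambda}{1+\lambda}\langle\chi(\lambda s)^{-1}\chi(s)^{-*}v,v'\rangle+o(1).$$
So $\Psi_s$ asymptotically commutes with $M_\lambda=\chi(\lambda s)^{-1}\chi(s)^{-*}$, and hence with $M_\lambda M_1^{-1}=\chi(\lambda s)^{-1}\chi(s)$. ∎

*Proof of Theorem 1.* By Proposition 3, $\Omega$ is injective and has closed range. Let $e\perp\operatorname{ran}\Omega$, and let $v_s$ be any family of unit vectors. Fix $0<\lambda<\eta<1$. Take $0\le\psi\le1$ with $\psi=0$ on $[0,\eta]$ and $\psi=1$ on $[2\eta,\infty)$. By (20), for large $s$,
$$|\langle\chi(s)(I-\Psi_s)v_s,e\rangle|\le\epsilon\big(1/(2\eta)\big)\|e\|.$$
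The vectors $v_s'=\chi(\lambda s)^{-1}\chi(s)v_s$ are bounded independently of $\lambda$. By Lemma 5 and (21),
$$\chi(s)\Psi_sv_s=\chi(\lambda s)\Psi_sv_s'+o(1)=\chi(1)\Psi_sv_s'+O\big((\lambda/\eta)^{1/2}\big)+o(1).$$
Moreover, $\Psi_sv_s'$ tends weakly to zero. Let $s\to\infty$, then $\lambda\to0$, and then $\eta\to0$. We obtain $\langle\chi(s)v_s,e\rangle\to0$, so $\|\chi(s)^*e\|\to0$. Since $\chi^{-1}$ is bounded, $e=0$. Thus $\Omega$ is invertible.

Proposition 3 now gives $\chi(s)^{-*}\to\Omega P_\perp^{-1}=\Omega^{-*}$ strongly. As $\chi$ is bounded, $\chi(s)^*\to\Omega^*$ strongly. Proposition 1(a) completes the proof. ∎

## 4. An example class with different speeds

In a ball, normal rays focus at the centre. There they acquire the phase $(\pm i)^{d-1}$, where $\pm$ is the sign of the frequency. For equal speeds, this phase is carried by the scalar operator $T$ and drops out of the cost. For different speeds, waves that have passed the centre a different number of times can interfere.

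For $k\in\mathbb Z^n$, put $t_k=\sum_jk_j/c_j$ and $|k|=\sum_j|k_j|$. Call $k$ *odd* if $|k|$ is odd.

**Theorem 2.** *Let $\mathcal O$ be the unit ball in $\mathbb R^d$, $d\ge2$, and fix $c_1,\dots,c_n>0$. The following are equivalent.*

(i) *For all $p$, $m$ and all constant matrices in (4) with $\|A_\Gamma\|<1$, the factor $\chi$ is regular, $\Omega$ is invertible, $ZD(A)\subset D(B_w^*)$, and (1) holds.*

(ii) *For all these systems, $ZD(A)\subset D(B_w^*)$.*

(iii) *Either $d$ is odd, or*
$$\sum_{k\ \mathrm{odd}}e^{-\gamma|k|}\log^+\frac1{|t_k|}<\infty\qquad\text{for every }\gamma>0.\tag{23}$$
*A term with $t_k=0$ counts as $+\infty$.*

*Proof.* Clearly (i) implies (ii).

The functions $\mathcal S$ and $\Phi$ split over an orthonormal basis of spherical harmonics. We choose $\chi$ as the direct sum of the corresponding matrix factors. On a harmonic of degree $l$, the Helmholtz solution has the radial part $|x|^{1-d/2}J_{l+d/2-1}(|\omega||x|)$. The asymptotics of Bessel functions give
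$$\mathcal S(s)=i^{2l+d-1}\operatorname{diag}\big(\varsigma(s/c_j)\big),\qquad\varsigma(i\omega)=(\operatorname{sgn}\omega)^{d-1}e^{-2i\omega}+O(\langle\omega\rangle^{-1}).$$
Here $\varsigma$ is a scalar inner function, and $\varsigma(+\infty)=0$ by Lemma 1. Constants may depend on $l$. Consequently, on this block,
$$\Phi(i\omega)=\mathcal F(\mathbf z(\omega))+O(\langle\omega\rangle^{-1}),\qquad \mathbf z_j(\omega)=(\operatorname{sgn}\omega)^{d-1}e^{-2i\omega/c_j},\tag{24}$$
where $\mathcal F\ge I$ is a real-analytic matrix function on the torus $\mathbb T^n$.

*(iii) implies (i).* Order $\mathbb Z^n$ by the value of $t_k$, breaking ties lexicographically. The Toeplitz operator $(\hat{\mathcal F}(k-k'))_{k,k'\succeq0}$ is at least $I$. For small $\gamma$, conjugation by $e^{\gamma|k|}$ changes it by less than one in norm. So there is a matrix function $\mathcal M$, with exponentially decaying Fourier coefficients supported in $k\succeq0$, such that
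$$\widehat{\mathcal F\mathcal M}(k)=\delta_{k0}I\qquad(k\succeq0).$$
Then $\mathcal H=\mathcal M^*\mathcal F$ also has exponentially decaying coefficients supported in $k\succeq0$. The Hermitian function $\mathcal H\mathcal M$ has its coefficients there too, so it is constant. It equals $\hat{\mathcal M}(0)$, which is positive definite as a diagonal block of the inverse Toeplitz operator.

Define $M,\tilde M\in H^\infty$ from the Fourier series of $\mathcal M$ and $\mathcal H$, respectively, as follows. Replace $\mathbf z^k$ by $\varsigma(t_ks)$ if $d$ is even and $k$ is odd, in which case $t_k>0$ by (23). Otherwise replace it by $e^{-2t_ks}$.

As $s\to+\infty$, $M(s)$ and $\tilde M(s)$ tend to the sums of the coefficients with $t_k=0$. The product of these limits is $\tilde M(\infty)M(\infty)=\hat{\mathcal M}(0)$, so $M(\infty)$ is invertible.

By (24), on the imaginary axis $\Phi M=\tilde M^*+O(\mathcal E)$, where
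$$\mathcal E(\omega)=\langle\omega\rangle^{-1}+\sum_{k\ \rm odd}e^{-\gamma|k|}\min\big(1,|t_k\omega|^{-1}\big).$$
The sum is absent when $d$ is odd. By (iii), $\int\mathcal E(\omega)\langle\omega\rangle^{-1}d\omega<\infty$. Now $\chi M=(\tilde M\chi^{-1})^*+O(\mathcal E)$, and the adjoint of an $H^\infty$ function contributes nothing to Cauchy's formula for the derivative. Hence
$$\int_1^\infty\|(\chi M)'(s)\|\,ds\le C\int_1^\infty\!\!\int_{\mathbb R}\frac{\mathcal E(\omega)}{s^2+\omega^2}\,d\omega\,ds<\infty.$$
So every block of $\chi(s)$ converges. The blocks and their inverses are uniformly bounded, and Proposition 1(a) gives (i).

*(ii) implies (iii).* Suppose that $d$ is even and that the series (23) diverges for some $\gamma$. For $\mu>0$, consider the single-input system
$$w_j^{\rm in}=u,\qquad y_j=\mu\,(u-i^{1-d}w_j^{\rm out}),\qquad j=1,\dots,n.\tag{25}$$
On the block $l=0$ we have $\mathcal F=1+\mu^2\sum_j|1-\mathbf z_j|^2$. Put $b=2n\mu^2/(1+2n\mu^2)$. Then
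$$\log\mathcal F=\text{const}-\sum_kL_k\mathbf z^k,\qquad L_k=\sum_{j\ge1}\frac{b^j}j\,\mathsf p_j(k),$$
where $\mathsf p_j$ is the $j$-step distribution of the simple random walk on $\mathbb Z^n$.

For large $\mu$, we have $L_k\ge ce^{-\gamma|k|}$. To see this, fix a large integer $R$ and write $k\ne0$ as a sum of $\lceil|k|/R\rceil$ vectors of length at most $R$. By the local limit theorem, each of them is reached in $R^2$ or $R^2+1$ steps with probability at least $cR^{-n}$. Thus
$$\mathsf p_j(k)\ge(cR^{-n})^{\lceil|k|/R\rceil}\quad\text{for some }j\le(R^2+1)\lceil|k|/R\rceil.$$
It remains to take $R$ large and then $b$ close to one.

The scalar factor $\chi$ of this block is outer. For $s\ge1$ and a continuous choice of the argument,
$$\arg\frac{\chi(s)}{\chi(1)}=\frac1{2\pi}\int_0^\infty\log\frac{\Phi(-i\omega)}{\Phi(i\omega)}\Big(\frac\omega{1+\omega^2}-\frac\omega{s^2+\omega^2}\Big)d\omega.$$
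By (24), the logarithm equals $2\sum_{k\ \rm odd}L_k\cos(2t_k\omega)+O(\langle\omega\rangle^{-1})$. The bracket differs from $\omega^{-1}1_{[1,s]}$ by a function whose $L^1$ norm is bounded in $s$. Also, uniformly in $s$ and $t$,
$$\int_1^s\frac{\cos(2t\omega)}\omega\,d\omega=\min\Big(\log s,\log^+\frac1{|t|}\Big)+O(1).$$
Since $\sum L_k<\infty$, it follows that
$$\arg\chi(s)=\frac1\pi\sum_{k\ \rm odd}L_k\min\Big(\log s,\log^+\frac1{|t_k|}\Big)+O(1)\longrightarrow\infty.$$
As $|\chi|\ge1$, the factor has no limit. By Proposition 1(b), (ii) fails. ∎

**Remark 2.** For $d=2$ and $(c_1,c_2)=(1,2)$, the odd vector $k=(1,-2)$ has $t_k=0$. So the right-hand side of (1) is undefined at some $z\in D(A)$ for the system (25), although that system is stable and regular. Separating real and imaginary parts gives an example with real matrices. For the speeds $(1,3)$, in contrast, (23) holds.

**Remark 3.** Condition (23) holds for almost all speeds, since almost every choice satisfies $|t_k|\ge c|k|^{-n}$ for $k\neq0$. For $n\ge2$, it fails on a dense $G_\delta$ set. Indeed, the series with $\gamma=1$ is lower semicontinuous in the speeds, and it is infinite on the dense set where $t_k=0$ for some odd $k$.

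## 5. Perspectives

Strict convexity enters mainly through (6) and Lemma 4. In a nonconvex domain, a whole family of normal rays can become tangent to the boundary, and we do not know whether the spectral factor remains regular. Variable speeds and lossless parts of the boundary are also not covered. Finally, in even dimensions Theorem 2 shows that the validity of (1) can be destroyed by arbitrarily small changes of the speeds, whereas (11) always holds. It would be interesting to find the analogue of (23) for domains other than balls.
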